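# Exact Convex Free Energies beyond Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inference methods replace the log-partition function by the value of a convex program assembled from conditional entropies. Such programs are known to be exact when they encode a sum-product computation, such as a junction tree. Here we show that they can also be exact for models whose tractability rests on cancellation. For the zero-field Ising model on an $n$-vertex grid and any $\beta$ below the critical value, one program of size $O(n^2)$ is exact for all couplings of magnitude at most $\beta$. For well-conditioned determinantal point processes, a program of size $O(n^2)$ is exact for all fields, although sum-product circuits can require size $2^{\Omega(n)}$. For general combinatorial models, the size needed for exactness on an open set is polynomially equivalent to the arithmetic circuit complexity of the partition function. Finally, for unrestricted potentials on any fixed graph, the junction tree has the optimal exponent in the alphabet size.

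## 1 Introduction

Variational inference computes marginals and partition functions by minimizing a free energy. When the free energy is convex, its global minimum can be found reliably. The tree-reweighted (TRW) bound [24] is the standard example. Globerson and Jaakkola [7] wrote its entropy as a positive combination of singleton and conditional entropies, and showed that its dual is a geometric program. The same building blocks give convex free energies on larger regions [6].

It is natural to ask how much these building blocks can express. They give exact answers on trees, on junction trees, and more generally whenever the partition function has a small circuit of sums and products with nonnegative constants. To our knowledge, these are the only compact exact examples so far.

The other main source of tractable models is the determinant, which handles planar Ising models, spanning trees and determinantal point processes (DPPs). Determinants rely on subtraction, and subtraction can save an exponential amount of work [23]. Every entropy term in a convex free energy has the same sign, so one might expect these models to be out of reach.

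Here we show that convex free energies can exploit cancellation. We construct exact programs of quadratic size for well-conditioned DPPs (Section 4) and for the grid Ising model up to its critical temperature (Section 5). The first construction separates convex variational inference exponentially from sum-product computation. We then show that exactness on an open set is governed by arithmetic circuits with subtraction (Section 6). Treewidth becomes decisive again when one program must be exact for all potentials (Section 7).

## 2 Convex Free Energies

We consider models with finitely many configurations $x$, weights $c(x)>0$, features $\phi(x)\in\mathbb R^d$, and log-partition function

$$A(\theta)=\log\sum_x c(x)\,e^{\theta\cdot\phi(x)} .$$

A *convex free energy* is a program

$$U(\theta)=\sup\{\theta\cdot\mu+H:\ (\mu,H,z)\in\mathcal P\}, \tag{1}$$

where $\mu$ holds the pseudomarginals, $H$ is the entropy surrogate and $z$ holds auxiliary variables. The set $\mathcal P$ **does not depend on $\theta$**. It is described by linear equations, linear inequalities, and *entropy constraints*

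$$\kappa\le -u\log(u/v),\qquad u,v\ge0, \tag{2}$$

where $\kappa,u,v$ are real affine functions of the variables. The right-hand side is $0$ if $u=0$, and $-\infty$ if $u>0=v$.

The *size* is the number of variables, inequalities and entropy constraints. The program is *exact* at $\theta$ if the supremum is attained and equals $A(\theta)$. If it is exact near $\theta$, every optimal $\mu$ is a subgradient of $A$ at $\theta$, and hence is the vector of true marginals.

A conditional entropy is a sum of terms $-u\log(u/v)$, so the definition covers the free energies of [6, 7]. It also allows minima of such sums. In optimization terms, Eq. (1) is a relative entropy program [4]. These programs can express the constraint $b^2\le ac$, $a,c\ge0$, in constant size, because

$$2\sqrt{ac}=\max_{u\ge0}\,\big[2u-u\log(u/a)-u\log(u/c)\big]. \tag{3}$$

## 3 Certificates of Exactness

Our goal in this section is to reduce exactness to a restricted proof that $A$ lies above its tangent planes.

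Let $\Theta$ be a compact box or all of $\mathbb R^d$, and let $\bar\theta\in\Theta$ be a reference point. For a function $f$ of $\theta$ we write

$$\bar f=f(\bar\theta),\qquad \Delta f=f-\bar f,\qquad B_f=\Delta f-\nabla f(\bar\theta)\cdot\Delta\theta .$$

We also put $\psi(y)=y-1-\log y$. We use two kinds of *atoms*, each of which generates a cone of nonnegative functions on $\Theta$.

- A *square atom* is a pair $(p,y)$ of functions with $p\ge0$. It generates the functions $p\,(a+2by+cy^2)$ with $a,c\ge0$ and $b^2\le ac$. These include $p\,(\Delta y)^2$ for every $\bar\theta$.
- A *log atom* is a function $y>0$. It generates the functions $vy-u\log y-u-\kappa$ with $(\kappa,u,v)$ satisfying Eq. (2). These include $\psi(y/\bar y)$ for every $\bar\theta$.

A *dictionary* is a finite set of atoms, chosen independently of $\bar\theta$. A *pseudo-expectation* for it is a linear functional $\tilde{\mathbb E}$ on the functions on $\Theta$ that is nonnegative on all generated functions. Evaluation at a point is one example.

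**Lemma 3.1:** *Suppose a dictionary of $s$ atoms gives $\tilde{\mathbb E}B_A\ge0$ for every $\bar\theta\in\Theta$ and every pseudo-expectation. Then some convex free energy of size $O(s+d)$ is exact on $\Theta$ and satisfies $U\ge A$ on $\mathbb R^d$.*

**Proof:** If $\Theta$ is a box, add square atoms whose weights $p$ are the slacks of its $2d$ facets.

The cone of an atom lies in the span of three functions. If these are independent, the cone is closed and is described by Eq. (2) or Eq. (3). Otherwise we replace it by its closure, which has dimension at most two and is polyhedral. The sum $\mathcal C$ of these cones is closed, since nonzero nonnegative functions cannot sum to zero. By separation, the hypothesis gives $B_A\in\mathcal C$ for every $\bar\theta$.

Let $\mathcal P$ express the condition that the function $\theta\mapsto A(\theta)-\theta\cdot\mu-H$ belongs to $\mathcal C$. This is a finite linear system in $\mu$, $H$ and the coefficients of the atoms, together with $O(s+d)$ cone constraints. Functions in $\mathcal C$ are nonnegative, so $U\le A$ on $\Theta$.

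Now take any $\theta^*\in\mathbb R^d$ and put $\mu=\nabla A(\theta^*)$. Let $\bar\theta$ minimize $A(\theta)-\theta\cdot\mu$ over $\Theta$, with value $H$. Then $A(\theta)-\theta\cdot\mu-H$ equals $B_A$ plus an affine function that is nonnegative on $\Theta$ and vanishes at $\bar\theta$. It therefore belongs to $\mathcal C$. Thus $(\mu,H)$ is feasible, and $\theta^*\cdot\mu+H\ge A(\theta^*)$ by convexity of $A$. $\square$

The next lemma lets us pass inequalities among a bounded number of quantities through $\tilde{\mathbb E}$ (see App. A). Its error is relative rather than additive, which is what will preserve exactness. A rational function on a box will always have a denominator that is positive there.

**Lemma 3.2:** *Let $\Omega\subset\mathbb R^m$ be a compact box with nonempty interior. Let $\mathcal V$ be spanned by finitely many rational functions and logarithms of positive rational functions on $\Omega$. Let $K_{\bar z}\in\mathcal V$ depend continuously on $\bar z\in\Omega$, with $K_{\bar z}\ge0$ on $\Omega$ and $K_{\bar z}(\bar z)=0$. For every $\eta>0$ there is a dictionary on $\Omega$ all of whose pseudo-expectations satisfy*

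$$\tilde{\mathbb E}K_{\bar z}\ge-\eta\,\tilde{\mathbb E}\|z-\bar z\|^2\qquad\text{for all }\bar z\in\Omega .$$

We may compose this dictionary with any map $z:\Theta\to\Omega$. Its size does not depend on the map.

## 4 Determinantal Point Processes

A DPP with an $n\times n$ positive definite kernel $L$ and fields $\theta$ has

$$A(\theta)=\log\sum_{S\subseteq[n]}\det(L_S)\,e^{\sum_{j\in S}\theta_j}=\log\det(I+LX),\qquad X=\operatorname{diag}(e^{\theta_j}).$$

**Theorem 4.1:** *If $L$ has condition number at most $3/2$, some convex free energy of size $O(n^2)$ is exact for every $\theta\in\mathbb R^n$.*

**Proof:** After shifting $\theta$ and $A$ by constants, we have $A=\log\det(M+X)$ with $I\preceq M\preceq\frac32I$. Put $M_0=M-I$. Let $V(\theta)$ be the upper triangular matrix with positive diagonal such that $V^\top(M+X)V=I$. Define

$$\pi_j=\frac1{1+e^{\theta_j}},\qquad r_j=\sqrt{\pi_j},\qquad u_j=\frac{V_{jj}}{r_j}.$$

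The Schur complement $V_{jj}^{-2}$ lies in $e^{\theta_j}+[1,\frac32]$, so $u_j^2\in[\frac23,1]$. From $A=-2\sum_j\log V_{jj}$ and $\operatorname{tr}V^\top(M+X)V=n$ we get

$$A+n=\operatorname{tr}V^\top M_0V+\sum_j\Big[u_j^2-2\log u_j-2\log r_j+\sum_{k>j}\frac{V_{jk}^2}{\pi_j}\Big]. \tag{4}$$

Fix $\bar\theta$, and put $W=M_0\bar V$, $\alpha_j=W_{jj}$ and $\gamma_j=\sum_{k>j}W_{jk}^2$. The matrix $(M+\bar X)\bar V=\bar V^{-\top}$ is lower triangular. Therefore

$$W_{jk}=-\frac{\bar V_{jk}}{\bar\pi_j}\quad(k>j),\qquad \alpha_j=\frac{1-\bar u_j^2}{\bar u_j\bar r_j}\ge0 .$$

Also $WW^\top=M_0(M+\bar X)^{-1}M_0\preceq M_0M^{-1}M_0\preceq\frac16I$, so $\alpha_j^2+\gamma_j\le\frac16$. The marginal $m_j=\partial_jA(\bar\theta)\in(0,1)$ is

$$m_j=e^{\bar\theta_j}(\bar V\bar V^\top)_{jj}=(1-\bar\pi_j)(\bar u_j^2+\bar\pi_j\gamma_j).$$

We now expand Eq. (4) about $\bar\theta$. The trace changes by $\|M_0^{1/2}\Delta V\|_F^2+2\langle W,\Delta V\rangle$, and we distribute the last term among the rows. Dropping the index $j$ and using $\theta=\log(1-\pi)-2\log r$, we have

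$$\begin{aligned}
\Delta\big[V_{jk}^2/\pi+2W_{jk}V_{jk}\big]&=\pi\,\big(\Delta(V_{jk}/\pi)\big)^2-W_{jk}^2\Delta\pi,\\
\Delta\big[u^2-2\log u+2\alpha ur\big]&=(\Delta u)^2+2\psi(u/\bar u)+2\alpha\,\Delta u\,\Delta r+2\alpha\bar u\,\Delta r,\\
\Delta\big[-2\log r-m\theta\big]&=2(1-m)\Big[\psi\Big(\frac r{\bar r}\Big)-\frac{\Delta r}{\bar r}\Big]+m\Big[\psi\Big(\frac{1-\pi}{1-\bar\pi}\Big)+\frac{\Delta\pi}{1-\bar\pi}\Big].
\end{aligned}$$

The total coefficient of $\Delta\pi$ is $c=\bar u^2-(1-\bar\pi)\gamma\ge\frac12$. Substitute $\Delta\pi=(\Delta r)^2+2\bar r\Delta r$. The coefficient of $\Delta r$ is then $\frac2{\bar r}(m-\bar u^2+\bar\pi c)=0$. Collecting terms gives the identity

$$\begin{aligned}
B_A={}&\|M_0^{1/2}\Delta V\|_F^2+\sum_{j<k}\pi_j\big(\Delta(V_{jk}/\pi_j)\big)^2\\
&+\sum_j\Big[2\psi\Big(\frac{u_j}{\bar u_j}\Big)+2(1-m_j)\,\psi\Big(\frac{r_j}{\bar r_j}\Big)+m_j\,\psi\Big(\frac{1-\pi_j}{1-\bar\pi_j}\Big)\Big]\\
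&+\sum_j\Big[\alpha_j(\Delta u_j+\Delta r_j)^2+(1-\alpha_j)(\Delta u_j)^2+(c_j-\alpha_j)(\Delta r_j)^2\Big].
\end{aligned}$$

All coefficients are nonnegative, since $0\le\alpha_j\le6^{-1/2}<\frac12$. The terms are generated by $O(n^2)$ atoms that do not depend on $\bar\theta$. Lemma 3.1 completes the proof. $\square$

This program is not a sum-product computation in disguise. An *arithmetic circuit* computes a polynomial from variables and real constants using binary sums and products. It is *monotone* if its constants are nonnegative. The following is shown in App. B.

**Theorem 4.2:** *For infinitely many $n$ there is a kernel $L$ of condition number at most $3/2$ such that every monotone circuit for $\det(I+L\operatorname{diag}(x))$ has size $2^{\Omega(n)}$.*

## 5 The Ising Model on the Grid

Let $G=(V,E)$ be a subgraph of the square lattice with $n$ vertices, and let

$$A(\theta)=\log\sum_{x\in\{\pm1\}^V}e^{\sum_{ij\in E}\theta_{ij}x_ix_j}.$$

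On a square grid the junction tree has size $2^{\Theta(\sqrt n)}$. Write $\beta_c=\frac12\log(1+\sqrt2)$ for the critical coupling.

**Theorem 5.1:** *For every $0<\beta<\beta_c$ there is a constant $C_\beta$ such that every such $G$ has a convex free energy of size at most $C_\beta n^2$ that is exact on $\Theta=[-\beta,\beta]^E$.*

We will split $A$ into a sum of local functions and a tail. The tail is not discarded. Instead, we certify that its curvature is too small to overcome the curvature of the local part.

Put $t_e=\tanh\theta_e$, $\tau=\tanh\beta$ and $\rho=(1+\sqrt2)\tau<1$. For a real or complex function $f$, define

$$\sigma^2(f)=\tilde{\mathbb E}|\Delta f|^2,\qquad b(f)=\tilde{\mathbb E}B_f,\qquad S=\sum_{e\in E}\sigma^2(t_e).$$

We must show that $b(A)\ge0$. Atoms are added to the dictionary as they are needed. Whenever $\sigma^2(f)$ appears, we add $(1,\operatorname{Re}f)$ and $(1,\operatorname{Im}f)$, so that it is nonnegative.

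Note that $\theta_e$ and $\log\cosh\theta_e$ are combinations of $\log(1\pm t_e)$. Suppose $f$ is a function of a bounded set $J$ of the $t_e$, of the type allowed in Lemma 3.2. That lemma then turns a pointwise bound $|B_f|\le a\sum_{e\in J}(\Delta t_e)^2$, with $a>0$, into

$$|b(f)|\le2a\sum_{e\in J}\sigma^2(t_e). \tag{5}$$

Bounds on $|\Delta f|^2$ for polynomial $f$ transfer in the same way.

### 5.1 Splitting the Determinant

Index matrices by directed edges. Let $\Lambda_{jk}=e^{\mathrm i\angle(j,k)/2}$ if $k$ continues $j$ without reversing it, where $\angle$ is the turning angle, and let $\Lambda_{jk}=0$ otherwise. Let $T$ be diagonal, with entry $t_e$ on both orientations of $e$. The Kac–Ward formula [12, 13] states that

$$A=n\log2+\sum_e\log\cosh\theta_e+\tfrac12\log\det(I-\Lambda T).$$

We also use the bound $\|\Lambda\|\le1+\sqrt2$ from [13]. Indeed, up to a permutation of its rows, $\Lambda$ is block diagonal. Its blocks are submatrices of the circulant with first row $(0,e^{-\mathrm i\pi/4},1,e^{\mathrm i\pi/4})$, whose eigenvalues are $\pm1\pm\sqrt2$.

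Order the directed edges. Let $\Lambda_k$ keep the first $k$ rows and columns of $\Lambda$, with zeros elsewhere. By Cramer's rule,

$$v_k:=\big[(I-\Lambda_kT)^{-1}\big]_{kk}=\frac{\det(I-\Lambda_{k-1}T)}{\det(I-\Lambda_kT)}.$$

Since $\|\Lambda_kT\|\le\rho$, we have $\operatorname{Re}v_k\ge\frac12$ and $|v_k|\le1/(1-\rho)$. For a large constant $L$, define

$$g_k=\sum_{m<L}\big[(\Lambda_kT)^m\big]_{kk},\qquad f_k=\tfrac12\log\cosh\theta_k-\tfrac12\log|g_k|,\qquad A_L=\sum_kf_k .$$

The determinants telescope, so

$$A=n\log2+A_L-\tfrac12\sum_k\log|v_k/g_k|. \tag{6}$$

Let $d(j,k)$ be the $\ell_1$ distance between edge midpoints. Each $f_k$ depends only on edges within distance $L$ of $k$. For fixed $L$, only finitely many such local functions can occur, so each use of Lemma 3.2 below costs a number of atoms independent of $n$.

### 5.2 The Tail

In this subsection, $\lesssim$ hides a factor $C_\beta L^{O(1)}$.

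**Lemma 5.2:** *For all large $L$, a dictionary of $O_{\beta,L}(n^2)$ atoms gives $|b(A-A_L)|\lesssim\rho^LS$.*

**Proof:** Fix $k$, and let $e_k$ be the corresponding unit vector. Define

$$h=(\Lambda_kT)^Le_k,\qquad r=\sum_{m\ge L}(\Lambda_kT)^me_k,\qquad w=Tr .$$

Then $v_k=g_k+r_k$ and

$$r=h+\Lambda_kw. \tag{7}$$

Put $\omega_j=\min(1,\rho^{d(j,k)-L})$ and $S_k=\sum_j\omega_j\sigma^2(t_j)$. The $j$th entry of $(\Lambda_kT)^me_k$ vanishes for $m<d(j,k)$, so

$$|r_j|\le a_j:=\rho^L\omega_j/(1-\rho).$$

The vector $h$ has $O(L^2)$ nonzero entries. The polynomials $g_k$ and $\rho^{-L}h_j$ involve only edges within distance $L$ of $k$, and their first and second partial derivatives are $\lesssim1$. Transferring these bounds as in Eq. (5) gives

$$\sigma^2(g_k)+|b(g_k)|\lesssim S_k,\qquad \sum_j\sigma^2(h_j)\lesssim\rho^{2L}S_k,\qquad \sum_j|b(h_j)|\lesssim\rho^LS_k. \tag{8}$$

*Second moments.* Choose $\varepsilon>0$ with $(1+\varepsilon)\rho<1$. The fixed quadratic form

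$$(1+\varepsilon)\|\Lambda\|^2\|w\|^2+(1+1/\varepsilon)\|h\|^2-\|h+\Lambda_kw\|^2$$

is positive semidefinite. It is therefore a sum of $O(n)$ squares of real linear forms in $(h,w)$. Adding these forms as atoms gives

$$\sum_j\sigma^2(r_j)\le(1+\varepsilon)\|\Lambda\|^2\sum_j\sigma^2(w_j)+(1+1/\varepsilon)\sum_j\sigma^2(h_j).$$

Next, $\Delta w_j=t_j\Delta r_j+\bar r_j\Delta t_j$, so pointwise

$$|\Delta w_j|^2\le(1+\varepsilon/2)\tau^2|\Delta r_j|^2+C_\beta a_j^2(\Delta t_j)^2 .$$

Divide by $a_j^2$ and apply Lemma 3.2 to $(t_j,\operatorname{Re}r_j/a_j,\operatorname{Im}r_j/a_j)\in[-\tau,\tau]\times[-1,1]^2$, with $\eta=\varepsilon\tau^2/2$. This gives

$$\sigma^2(w_j)\le(1+\varepsilon)\tau^2\sigma^2(r_j)+C'_\beta a_j^2\sigma^2(t_j).$$

Since $(1+\varepsilon)^2\rho^2<1$, combining the two estimates with Eq. (8) yields

$$\sum_j\sigma^2(r_j)\lesssim\rho^{2L}S_k. \tag{9}$$

*Remainders.* The product rule gives $b(w_j)=\bar t_j\,b(r_j)+\xi_j$, where

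$$\xi_j=\bar r_j\,b(t_j)+\tilde{\mathbb E}[\Delta t_j\Delta r_j].$$

We bound $b(t_j)$ by Eq. (5). For the cross term we use the atoms $(1,t_j\pm\rho^{-L}\operatorname{Re}r_j)$ and $(1,t_j\pm\rho^{-L}\operatorname{Im}r_j)$. The result is

$$|\xi_j|\lesssim\rho^L\sigma^2(t_j)+\rho^{-L}\sigma^2(r_j).$$

By Eq. (7) and linearity,

$$b(r)=(I-\Lambda_k\bar T)^{-1}\big(b(h)+\Lambda_k\xi\big).$$

In row $k$, the coefficients of $b(h_j)$ and $\xi_j$ are $O_\beta(\rho^{d(j,k)})$, hence $O_\beta(\omega_j)$. Eqs. (8) and (9) now give

$$|b(r_k)|\lesssim\rho^LS_k. \tag{10}$$

*The logarithm.* Let $z\in\mathbb R^4$ consist of the real and imaginary parts of $g_k$ and $r_k/a_k$. For large $L$, it ranges in a fixed box on which $\operatorname{Re}g_k\ge\frac14$. On this box, $F(z)=\log|1+r_k/g_k|$ has first and second derivatives $O_\beta(\rho^L)$. We have

$$B_{F\circ z}=\big[\Delta F-\nabla F(\bar z)\cdot\Delta z\big]+\nabla F(\bar z)\cdot B_z .$$

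Apply Lemma 3.2 to both signs of the bracket, with $\eta=\rho^L$. Eqs. (8)–(10) give $|b(\log|v_k/g_k|)|\lesssim\rho^LS_k$.

Each $k$ has used $O_{\beta,L}(n)$ atoms. The lattice has quadratic growth, so $\sum_kS_k\lesssim S$. Summing in Eq. (6) proves the lemma. $\square$

### 5.3 Proof of Theorem 5.1

We first check that $A$ is strongly convex on $\Theta$, uniformly in $G$. Its Hessian in direction $a$ is the variance of $\sum a_{ij}x_ix_j$. Take an induced matching and condition on all spins that it does not cover. The matched pairs become independent, and each state of each pair has probability bounded below in terms of $\beta$. On the pair $ij$, the function is $a_{ij}x_ix_j$ plus affine terms, so its variance is at least a constant times $a_{ij}^2$.

The edges split into boundedly many induced matchings. Averaging over them and using $|\Delta t_e|\le|\Delta\theta_e|$, we get $c=c(\beta)>0$ with

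$$B_A\ge4c\|\Delta t\|^2 .$$

Use Lemma 5.2 to fix $L$ so that $|b(A-A_L)|\le cS$. Point evaluations are pseudo-expectations, so this also gives the pointwise bound

$$B_{A_L}\ge3c\|\Delta t\|^2. \tag{11}$$

It remains to localize Eq. (11). Let $Q$ range over the half-open $\ell\times\ell$ squares with integer corners. Let $\theta^Q$ agree with $\theta$ on edges with midpoint in $Q$, and vanish elsewhere. Since $f_k(0)=0$, the sum

$$A_{L,\ell}(\theta)=\ell^{-2}\sum_QA_L(\theta^Q)$$

has $O(\ell^2n)$ nonzero terms. Each depends on $O(\ell^2)$ variables and satisfies Eq. (11) in those variables. Every edge belongs to exactly $\ell^2$ squares. Applying Lemma 3.2 to each term with $\eta=c$ gives

$$b(A_{L,\ell})\ge2cS .$$

For a given $k$, there are $\ell^2-O(L\ell)$ squares that contain its whole $L$-neighborhood, and $O(L\ell)$ that contain only part of it. The function

$$f_k(\theta)-\ell^{-2}\sum_Qf_k(\theta^Q)$$

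therefore has second derivatives $O_{\beta,L}(1/\ell)$, and it involves only that neighborhood. By Eq. (5), a large constant $\ell$ gives $|b(A_L-A_{L,\ell})|\le cS$.

Altogether $b(A)\ge2cS-cS-cS=0$, with $O_\beta(n^2)$ atoms. Lemma 3.1 applies. $\square$

## 6 Exactness and Arithmetic Circuits

We now turn to general combinatorial models. For a nonempty $\mathcal S\subseteq\{0,1\}^d$, let

$$Z(x)=\sum_{\phi\in\mathcal S}\prod_ax_a^{\phi_a},\qquad A(\theta)=\log Z(e^\theta).$$

With indicator features, this includes all discrete Markov random fields, as well as matchings and spanning trees.

**Theorem 6.1:**

*(a) If $Z$ has an arithmetic circuit of size $s$, then for every $\theta^\circ$ some convex free energy of size $O\big(s+d^2(1+\log d+\|\theta^\circ\|_\infty)\big)$ is exact on a neighborhood of $\theta^\circ$.*

*(b) If a convex free energy of size $s$ is exact on a nonempty open set, then $Z$ has an arithmetic circuit of size $(s+d)^{O(1)}$.*

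Thus oriented spanning trees and zero-field Ising models on all planar graphs have locally exact programs of polynomial size. Bipartite perfect matchings have such programs if and only if $\mathsf{VP}=\mathsf{VNP}$ over the reals, by the completeness of the permanent [22]. We prove (a) here and (b) in App. C.

**Proof of (a):** We may assume that $1,\phi_1,\dots,\phi_d$ are linearly independent on $\mathcal S$. Otherwise we keep a maximal independent subfamily containing $1$. This amounts to a linear substitution in $\theta$ and the addition of a linear function to $A$.

Put $\phi_0=1$, and let $\lambda$ be the least eigenvalue of the matrix $\mathbb E_{\theta^\circ}[\phi_a\phi_b]$, $a,b\ge0$. Every configuration has probability at least $2^{-d}e^{-d\|\theta^\circ\|_\infty}$, in terms of the original parameters. An invertible $0/1$ matrix of order at most $d+1$ has least singular value at least $(d+1)^{-d}$. Hence

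$$\log(1/\lambda)=O\big(d(1+\log d+\|\theta^\circ\|_\infty)\big).$$

Let $N$ be the least power of two above $1/\lambda$, and define

$$F(w)=w_0^N\,Z(w_1^N,\dots,w_d^N).$$

This polynomial has a circuit of size $O(s+d\log N)$. Substitute $w_0=e^{-A(\theta)/N}$ and $w_a=e^{\theta_a/N}$, so that $F(w)=1$ identically. Writing $\bar\mu_a=\mathbb E_{\bar\theta}\phi_a\ge0$, we have $\partial_aF(\bar w)=N\bar\mu_a/\bar w_a$. It follows that

$$B_A=N\sum_{a=0}^d\bar\mu_a\,\psi(w_a/\bar w_a)+\big[F(w)-F(\bar w)-\nabla F(\bar w)\cdot\Delta w\big]. \tag{12}$$

The sum is generated by log atoms, so it suffices to treat the bracket. At $w^\circ=w(\theta^\circ)$,

$$w^\circ_aw^\circ_b\,\partial_a\partial_bF=N^2\,\mathbb E_{\theta^\circ}[\phi_a\phi_b]-N\,\mathbf 1_{a=b}\,\mathbb E_{\theta^\circ}\phi_a .$$

Since $N\lambda>1$, the Hessian of $F$ at $w^\circ$ has least eigenvalue $\lambda'>0$.

Write $w=w^\circ+\delta y$ with $0<\delta\le1$. Take $\Theta$ to be a box around $\theta^\circ$ on which $\|y\|_\infty\le1$. Then

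$$F=F_0+\delta F_1(y)+\delta^2F_2(y)+\delta^3R(y,\delta),$$

where $F_i$ is homogeneous of degree $i$. Carrying these four components through each gate gives a circuit for $R$ with constant overhead. By polarization, it needs only sums, scalar multiples and squares. All its gates are bounded in absolute value by some $M$ independent of $\delta$.

For a gate $g$, put $B^y_g=\Delta g-\nabla_yg(\bar y)\cdot\Delta y$. We claim that $O(1)$ atoms per gate give

$$\tilde{\mathbb E}(\Delta g)^2+|\tilde{\mathbb E}B^y_g|\le K_g\,\tilde{\mathbb E}\|\Delta y\|^2, \tag{13}$$

with $K_g$ independent of $\delta$. We add $(1,g)$ for every gate and argue by induction. Inputs and scalar multiples are immediate. For a sum $g+g'$, the remainder is additive, and the atom $(1,g-g')$ bounds the second moment. For a square,

$$B^y_{g^2}=2\bar g\,B^y_g+(\Delta g)^2,$$

$$4M^2(\Delta g)^2-\big(\Delta(g^2)\big)^2=\big[(M-g)+(M-\bar g)\big]\big[(M+g)+(M+\bar g)\big](\Delta g)^2 .$$

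The last expression is generated by $(1,g)$, $(M\pm g,g)$ and $(M^2-g^2,g)$. This proves Eq. (13).

Finally, $F_2(y)-\frac{\lambda'}2\|y\|^2$ is a sum of $d+1$ fixed squares, which we add as atoms. The bracket in Eq. (12) then has pseudo-expectation at least

$$\big(\delta^2\lambda'/2-\delta^3K_R\big)\,\tilde{\mathbb E}\|\Delta y\|^2 .$$

This is nonnegative for small $\delta$, and Lemma 3.1 applies. $\square$

## 7 Unrestricted Potentials

The constructions above use either special structure or a restricted parameter range. Suppose instead that one program must handle every pairwise model with $q$ states on a graph of treewidth $w$. The junction tree does so with size $O(nq^{w+1})$ [25]. App. D shows that no convex free energy improves this exponent, on any graph with a cycle.

**Theorem 7.1:** *For every graph $G$ of treewidth $w\ge2$ there is $c_G>0$ such that any convex free energy that is exact for all $q$-state pairwise models on $G$ has size at least $c_G\,(q/\log q)^{w+1}$.*

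## 8 Relation to Previous Work

The programs studied here extend the conditional entropy formulations of [6, 7]. Planar Ising models were used as tractable components of variational bounds in [5], where the determinant is evaluated as a subroutine. More generally, a counting oracle allows entropy maximization by the ellipsoid method [20]. Neither approach expresses the partition function through a small number of scalar convex constraints.

Valiant [23] showed that subtraction can be exponentially useful. Zhang, Holtzen and Van den Broeck [27] studied obstacles to representing DPPs by probabilistic circuits. At zero temperature, linear programs are known to be exponentially stronger than dynamic programming, and [10] gives recent lower bounds of this kind. Theorems 4.1 and 4.2 give a separation for the partition function itself.

Lemma 3.1 is a form of the factorization principle of Yannakakis [26] and of Gouveia, Parrilo and Thomas [8]. Helton and Nie [9] and Scheiderer [18] obtain exact lifts by certifying tangent inequalities, and Lemma 3.2 follows that idea in fixed dimension. Our concern is the size of the lift as the dimension grows.

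Triangular factors underlie a second-order cone representation of the determinant as a *concave* design criterion [17]. Section 4 needs the opposite inequality, in logarithmic coordinates. The use of a dominant term to absorb a small circuit in Theorem 6.1(a) resembles a construction of Hrubeš [11] for monotone circuits.

Theorem 7.1 adapts the junta argument of Chan, Lee, Raghavendra and Steurer [3] to parity instances like those of Atserias, Bulatov and Dalmau [2]. Lower bounds for growing graphs appear in [1, 14, 28]. Our statement concerns the exact exponent on each fixed graph, and allows entropy constraints.

## 9 Conclusions

Convex free energies can perform exact inference that no sum-product circuit performs efficiently. On small open sets they match general arithmetic circuits. For the grid Ising model, the region of exactness can be any box of subcritical couplings, and for well-conditioned DPPs it is the whole parameter space.

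These are results about representation, and they do not give a faster way to evaluate determinants. The constant in Theorem 5.1 deteriorates as $\beta\to\beta_c$, and the neighborhood in Theorem 6.1 may be very small. We do not know whether a polynomial-size program can be exact for all planar Ising couplings, or for all weights on oriented spanning trees.

## A Proof of Lemma 3.2

Write $K=K_{\bar z}$ and $\Delta=z-\bar z$. For interior $\bar z$ we have $\nabla K(\bar z)=0$ and $\nabla^2K(\bar z)\succeq0$. By continuity this holds for all $\bar z\in\Omega$. The coefficients of $K$ in a fixed basis are bounded. It suffices to obtain an error $O(\eta)$.

*Polynomials.* We have $K=\Delta^\top M_0(z)\Delta$, where

$$M_0(z)=\int_0^1(1-s)\,\nabla^2K(\bar z+s\Delta)\,ds .$$

There is a uniform $a>0$ with $\|M_0\|\le a$ and $M_0\succeq-a\|\Delta\|I$. Put

$$M(z)=M_0(z)+\eta I+C\big(\|\Delta\|^2I-\Delta\Delta^\top\big),$$

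so that $\Delta^\top M\Delta=K+\eta\|\Delta\|^2$.

We claim that $M\succeq0$ on $\Omega$ for a large uniform $C$. This is clear if $\|\Delta\|\le\eta/a$. Otherwise write a vector as $\alpha\Delta/\|\Delta\|+x$ with $x\perp\Delta$. Since $K\ge0$, the form $M$ takes a value of at least

$$\eta\alpha^2-2a|\alpha|\,\|x\|+(C\eta^2/a^2-a)\|x\|^2 ,$$

which is nonnegative for large $C$.

The entries of $M$ are polynomials of bounded degree and coefficients. Partition $\Omega$ into finitely many cells $Q$, with points $z_Q\in Q$, so that every monomial $p$ of at most that degree satisfies $|p-p(z_Q)|\le\varepsilon$ on $Q$.

The matrices $M(z_Q)+\eta I$ lie in a compact set of positive definite matrices. They are therefore nonnegative combinations of finitely many fixed matrices $vv^\top$. The atoms $(\mathbf 1_Q,v\cdot z)$ give

$$\tilde{\mathbb E}\big[\mathbf 1_Q\,\Delta^\top M(z_Q)\Delta\big]\ge-\eta\,\tilde{\mathbb E}\big[\mathbf 1_Q\|\Delta\|^2\big].$$

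The atoms $\big(\mathbf 1_Q\,(\varepsilon\pm(p-p(z_Q))),\ z_i\pm z_j\big)$, with all choices of signs, give

$$\big|\tilde{\mathbb E}\big[\mathbf 1_Q\,(p-p(z_Q))\,\Delta_i\Delta_j\big]\big|\le\varepsilon\,\tilde{\mathbb E}\big[\mathbf 1_Q\|\Delta\|^2\big].$$

Summing over monomials and cells, with $\varepsilon$ small, yields $\tilde{\mathbb E}K\ge-3\eta\,\tilde{\mathbb E}\|\Delta\|^2$.

*Rational functions.* Let $D>0$ be a common denominator. Apply the polynomial case to $DK$, and divide the weight of each atom by $D$. This gives $\tilde{\mathbb E}K\ge-3\eta\,\tilde{\mathbb E}[\|\Delta\|^2/D]$. The atoms $(\max_\Omega D^{-1}-D^{-1},z_i)$ finish this case.

*Logarithms.* For each $\log y$ in the spanning set, put

$$y_i=1+\frac iN(y-1),\qquad w_i=\frac{y_{i+1}}{y_i}\qquad(0\le i<N).$$

Then

$$\log y=\log\bar y+\sum_i\frac{\Delta w_i}{\bar w_i}-\sum_i\psi(w_i/\bar w_i).$$

The log atoms $w_i$ and $1/w_i$ give

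$$0\le\tilde{\mathbb E}\,\psi(w_i/\bar w_i)\le\tilde{\mathbb E}\big[\psi(w_i/\bar w_i)+\psi(\bar w_i/w_i)\big]=\tilde{\mathbb E}\frac{(\Delta w_i)^2}{w_i\bar w_i}.$$

Each $w_i$ is $O(1/N)$-Lipschitz and bounded away from zero. By the rational case, the right side is $O(N^{-2})\,\tilde{\mathbb E}\|\Delta\|^2$.

Deleting the $\psi$ terms therefore leaves a continuous rational family $K'$ that differs from $K$ by at most $C'N^{-1}\|\Delta\|^2$, both pointwise and under $\tilde{\mathbb E}$. Apply the rational case to $K'+C'N^{-1}\|\Delta\|^2$, with $N$ large. $\square$

## B The Monotone Lower Bound

Take a family of 3-regular edge expanders, with adjacency matrices $J$. Put $K=\frac12I+\frac1{100}J$ and $L=K(I-K)^{-1}$. The condition number of $L$ is at most $(53/47)^2<3/2$.

Let $p$ be the DPP at $\theta=0$, whose marginal kernel is $K$. Encode membership by signs $X_i=\pm1$. Then $\mathbb E_pX_i=0$, and $\mathbb E_pX_iX_j=-4\cdot10^{-4}$ on every edge.

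Suppose a monotone circuit of size $s$ computes the partition polynomial. We use the standard product decomposition [16]. While the output involves more than $2n/3$ variables, some gate $g$ involves between $n/3$ and $2n/3$ of them. Setting that gate to zero removes a term $gh$, where $h$ has nonnegative coefficients. By multilinearity, $g$ and $h$ involve disjoint variables. After at most $s$ such steps, the remaining polynomial involves at most $2n/3$ variables.

Thus $p$ is a mixture of at most $s+1$ distributions. Under each of them, the two sides of some partition into sets of size at least $n/3$ are independent. One of these distributions satisfies $\nu\le(s+1)p$.

The concentration theorem of Pemantle and Peres [15] implies that for every $\delta>0$ there is $c_\delta>0$ such that

$$p\big(|f-\mathbb E_pf|>\delta n\big)\le5e^{-c_\delta n}$$

for every DPP with a symmetric kernel and every $f$ that is 1-Lipschitz in Hamming distance. If $s\le e^{c_\delta n/2}$ and $n$ is large, it follows that $|\mathbb E_\nu f-\mathbb E_pf|\le2\delta n$ for all such $f$.

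Applying this to signed sums of the $X_i$ gives $\sum_i|\mathbb E_\nu X_i|\le4\delta n$. Let $Y$ be the sum of $X_iX_j$ over the edges that cross the partition of $\nu$. Independence gives $|\mathbb E_\nu Y|\le12\delta n$. Since $Y$ is 6-Lipschitz, $|\mathbb E_pY|\le24\delta n$. But expansion gives $|\mathbb E_pY|=\Omega(n)$, a contradiction for small $\delta$. $\square$

## C From Free Energies to Circuits

We prove Theorem 6.1(b). The main step is to remove degeneracy from the program.

Eliminate the linear equations, so that all quantities are affine in a free vector $\zeta$. Call a set of parameters *thick* if it is not Lebesgue null. Consider all programs with at most $s$ variables and $s$ entropy constraints that are exact on a thick set. Choose one with the fewest entropy constraints, then the fewest linear inequalities, then the fewest variables. Let $\mathcal E$ be the set on which it is exact.

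All proper faces of the cone in Eq. (2) are polyhedral. Apart from its boundary rays with $u,v>0$, which we call *regular*, the cone has finitely many faces. Minimality has three consequences.

1. *Some feasible point is interior to every entropy constraint.* Otherwise one constraint is confined to a proper face, and can be replaced by linear constraints.

2. *There are no linear inequalities. For almost every $\theta\in\mathcal E$, every optimizer puts every entropy constraint on a regular ray.* Otherwise there are a fixed constraint and a fixed non-regular face whose relative interior contains the value of that constraint at an optimizer, for a thick set of $\theta$. Replace the constraint by the linear span of that face. Those optimizers remain locally optimal, and hence optimal by convexity.

3. *For almost every $\theta\in\mathcal E$, every Lagrange multiplier vector is strictly positive.* By the first two items, multipliers exist for the smooth convex constraints $g_k=\kappa_k+u_k\log(u_k/v_k)\le0$. A constraint whose multiplier can vanish on a thick set could be dropped.

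Choose $\theta^\circ\in\mathcal E$ satisfying items 2 and 3, such that each of its neighborhoods meets $\mathcal E$ in a thick set. Fix an optimizer and its multipliers $\lambda_k>0$. The gradients $\nabla g_k$ are independent, since otherwise the multipliers could be moved until one vanished.

We claim that $\sum_k\lambda_k\nabla^2g_k$ is positive definite on the common kernel of these gradients. Along a null direction, each triple $(\kappa_k,u_k,v_k)$ changes in proportion to itself, and the objective is constant. If some triple changes, we can move until the first triple reaches zero, contradicting item 2. If none changes, the direction is unconstrained. The objective is then constant along it for all $\theta\in\mathcal E$, and a variable could be removed. This proves the claim.

The optimality equations $\Phi(y,\theta)=0$, with $y=(\zeta,\lambda)$, therefore have an invertible Jacobian $J$ in $y$. They have an analytic solution near $\theta^\circ$, which remains optimal because its multipliers stay positive. So $U$ is analytic near $\theta^\circ$. It agrees with $A$ on a thick set, and hence on a neighborhood.

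Put $\xi_a=e^{\theta_a-\theta^\circ_a}-1$. Starting at $y(\theta^\circ)$, each step of

$$y\leftarrow y-J^{-1}\Phi\big(y,\theta^\circ+\log(1+\xi)\big)$$

makes one more order of the power series of $y$ in $\xi$ correct. After $d$ steps, the exponential of the objective agrees with $Z$ through degree $d$. Replace each logarithm, reciprocal and exponential by its Taylor polynomial of degree $d$ about its value at $\xi=0$. This gives a circuit of size $(s+d)^{O(1)}$ with the same expansion through degree $d$.

Finally, $Z$ has degree at most $d$ in $\xi$. Keeping the homogeneous components of degree at most $d$ at each gate costs a factor $O(d^2)$ [21], and gives $Z$ exactly. $\square$

## D The Treewidth Lower Bound

We prove Theorem 7.1. We may assume that $G$ is connected, with $n$ vertices. All constants may depend on $G$.

**A parity instance.** Give each vertex $v$ a *label* $y_v$, consisting of one bit for each incident edge. The bits have odd sum at one chosen vertex, and even sum elsewhere. Let $\chi_e=1$ if the two bits on $e$ agree, and $\chi_e=-1$ otherwise. For $F\subseteq E$ put $\chi_F=\prod_{e\in F}\chi_e$. Since $\chi_E=-1$, the pairwise function

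$$f(y)=\sum_e\frac{1-\chi_e}2-1$$

is nonnegative.

Let $\partial F$ be the set of vertices that meet both $F$ and $E\setminus F$. For independent uniform labels, $\mathbb E[\chi_F\mid y_S]$ equals $\chi_F$ if $\partial F\subseteq S$, and is zero otherwise.

By the theorem of Seymour and Thomas [19], we can assign to each $S$ with $|S|\le w$ a component $C(S)$ of $G-S$, such that $S\subseteq S'$ implies $C(S')\subseteq C(S)$. Call $F$ *small* if $|\partial F|\le w$ and no edge of $F$ meets $C(\partial F)$. Define

$$D=\sum_{F\text{ small}}\chi_F .$$

If $\partial F\subseteq S$ and $|S|\le w$, then $F$ contains all or none of the edges meeting $C(S)$, and it is small exactly in the second case. These small sets form a group under symmetric difference. A character sums to a nonnegative number over a group, so

$$\mathbb E[D\mid y_S]\ge0\qquad\text{whenever }|S|\le w. \tag{14}$$

The empty set and all single edges are small, and their complements are not. Thus $\mathbb ED=\mathbb E[D\chi_e]=1$, and $\mathbb E[Df]=-1$.

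**A factorization.** Let $\alpha$ be a table that assigns a label $\alpha_v(a)$ to each vertex $v$ and state $a\in[q]$. Write $\alpha(x)=(\alpha_v(x_v))_v$. The function $x\mapsto f(\alpha(x))$ defines an affine function $\ell_\alpha$ of the pairwise marginals that is nonnegative on the marginal polytope.

Consider an exact program of size $s$. Scaling $\theta$ to infinity shows that every feasible $\mu$ lies in the marginal polytope. The optimal $\mu$ are true marginals, so they approach each of its vertices. For each configuration $x$, choose a feasible point with marginals $\mu_x$ so close to $\phi(x)$ that, for uniform $x$ and $\alpha$,

$$\mathbb E\big[D(\alpha(x))\,\ell_\alpha(\mu_x)\big]\le-\tfrac12. \tag{15}$$

Replace each entropy constraint by the polyhedral cone generated by its values at the chosen points. This shrinks the feasible set while keeping those points. Farkas' lemma then gives

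$$\ell_\alpha(\mu_x)=\sum_{g=0}^sN_g(x,\alpha),$$

where each matrix $N_g$ is nonnegative and has rank at most three. The sum, and hence each term, is bounded by a constant.

**One term.** We claim that each such matrix $N$ satisfies, for every fixed $\varepsilon>0$,

$$\mathbb E[D(\alpha(x))\,N]\ge-C\varepsilon\,\mathbb EN-C_\varepsilon(\log q/q)^{w+1}. \tag{16}$$

Summing Eq. (16) over $g$ with small $\varepsilon$, and comparing with Eq. (15), proves the theorem.

Let $m(x)=\mathbb E_\alpha N(x,\alpha)$. Take an Auerbach basis of the row space in $L^1$. That is, write $N=\sum_{i\le3}a_i(x)b_i(\alpha)$ with $\mathbb E|b_i|=1$ and $|a_i(x)|\le m(x)$. Put $b=\sum_i|b_i|$.

Discard the tables with $b=0$ or $b>q^n$. Split the others into $O(\varepsilon^{-3})$ classes, on each of which every $b_i/b$ varies by at most $\varepsilon$. Discard the classes $\mathcal A$ with $\mathbb E[b\mathbf 1_{\mathcal A}]<q^{-n}$. The discarded tables contribute $O_\varepsilon(q^{-n})$, which is acceptable since $n\ge w+1$. On a remaining class, comparison with a fixed representative gives

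$$|N(x,\alpha)-c(x)b(\alpha)|\le3\varepsilon\,m(x)\,b(\alpha),\qquad 0\le c(x)\le m(x).$$

Let $\nu$ be the distribution on tables with density proportional to $b\mathbf 1_{\mathcal A}$. Its relative entropy from uniform is at most $2n\log q$. Start with an empty set $J$ of table entries. Whenever some set of at most $n$ further entries has conditional relative entropy above $\varepsilon^2$ given $J$, add it to $J$. By the chain rule, this stops with $|J|\le2n^2\varepsilon^{-2}\log q$.

Suppose $x$ selects at most $w$ entries of $J$. By Pinsker's inequality, the law of $\alpha(x)$ under $\nu$ is within total variation distance $\varepsilon$ of a law in which the other labels are uniform and independent of the rest. Eq. (14) gives $\mathbb E_\nu D(\alpha(x))\ge-C\varepsilon$.

The remaining configurations $x$ have probability $O((|J|/q)^{w+1})$. Multiplying by $c(x)\,\mathbb E[b\mathbf 1_{\mathcal A}]$ and summing over classes, whose masses total at most three, proves Eq. (16). $\square$
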